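\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\inn}[2]{\langle #1, #2 \rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Distributed Entropic Proximal-Gradient Method\\ with an Optimal Transient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of an average of $m$ private smooth convex functions, plus a common nonsmooth term, over a time-varying network. Chen and Ozdaglar obtained error $O(1/t)$ after $t$ communication steps. Later Euclidean methods reach the order $\chi^2/t^2$, where $\chi$ steps halve the Euclidean disagreement between the agents. In the $\ell_1$ and trace norms, halving the disagreement can take $\chi\log m$ steps. We remove this slowdown from the leading term and determine what it must cost. On the simplex and the spectrahedron, our method has error $O(\chi^2LD/t^2+\chi^3LD^2\log m/t^3)$ with an absolute constant, where $L$ is the smoothness constant and $D\le\log d$ is the relative entropy of a solution. The first term is the guarantee of the centralized accelerated method after $t/\chi$ iterations. We prove a matching lower bound for the second term when $1\le D\le 6\log m$, even for randomized methods with messages of unlimited size. In the Euclidean case the same method has no second term.
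\end{abstract}

\section{Introduction}

Learning and estimation tasks whose data are spread over a network often take the form
\begin{equation}\label{problem}
\min_{x\in X} f(x)=g(x)+h(x),\qquad g(x)=\frac1m\sum_{i=1}^m g_i(x),
\end{equation}
where the smooth convex function $g_i$ is known only to agent $i$, and the convex function $h$ is known to all. The agents exchange messages along links that change with time. Chen and Ozdaglar \cite{CO12} proved that an accelerated proximal-gradient method with multi-step consensus has error $O(1/t)$ after $t$ communication steps, assuming bounded gradients and subgradients. They also observed that logarithmically many steps per iteration suffice when the mixing rate is known; see also \cite{JXM14}.

The Euclidean theory has since advanced considerably. Let $\chi$ be the number of steps needed to halve the disagreement in the Euclidean norm. For $h=0$, Li and Lin \cite{LL24} reach the order $\chi^2/t^2$ on time-varying networks, which is optimal in view of lower bounds such as \cite{AS15}. For strongly convex problems, optimal or nearly optimal methods are given in \cite{KGGR21} for the smooth case and in \cite{RNG23,YC25} for the composite case.

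For many problems, including the $\ell_1$-regularized logistic regression that motivates \cite{CO12}, the Euclidean smoothness constant can be $d$ times the one measured in the $\ell_1$ norm. A centralized method exploits this through an entropic proximal step, and has error $O(L\log d/k^2)$ on the simplex after $k$ iterations \cite{Nes05}. A distributed method meets an obstacle. Take a bounded-degree expander with $\chi=1$, and let agent $i$ start at the $i$-th vertex of the simplex in $\mathbb R^m$. After $r$ consensus steps each estimate has only $\exp(O(r))$ nonzero entries, so it stays at $\ell_1$ distance at least $1$ from the average for $\Omega(\log m)$ steps. A method that waits for contraction in every iteration therefore loses a factor $\log^2m$ in its error bound.

We show that this waiting is unnecessary. On the simplex and the spectrahedron, after a start-up time that does not depend on the target accuracy, our method gives every agent a point $\hat x_i$ with
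\begin{equation}\label{intro}
f(\hat x_i)-f(x^*)\le C\left(\frac{\chi^2LD}{t^2}+\frac{\chi^3LD^2\log m}{t^3}\right)
\end{equation}
(Theorem \ref{t_upper}). Here $C$ is absolute, $L$ is measured in the $\ell_1$ or trace norm, and one may always take $D=\log d$. Thus, for $t\ge\chi D\log m$, the network costs no more than it does in the Euclidean case. We know of no earlier bound of order $\chi^2LD/t^2$ in these geometries with a constant independent of $m$ and $d$. Theorem \ref{t_lower} shows that the second term cannot be improved, so a transient of length $\chi D\log m$ is unavoidable. The Euclidean case of Theorem \ref{t_upper} covers the setting of \cite{CO12} without the boundedness assumptions. We include it for comparison; the contribution of this paper is the entropic case.

The analysis rests on the fact that consensus does contract points that are close in relative entropy, up to a second-order remainder. Two features of the method keep this remainder small. First, the agents clip their estimates of the change in the gradient, which controls the tails of the accumulated dual error. Second, the iterations are grouped into windows of length about $\log m$, and only half of the movement in each window is kept. A window is cut short when the gradients change too much, and the half step turns such a change into a decrease of a potential function. This limits the number of interruptions.

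Several other lines of work are related to ours. General proximal functions appear in distributed dual averaging \cite{DAW12}, with rate $1/\sqrt t$ up to logarithms, and in decentralized mirror-prox \cite{RBD21}, with rate $1/t$ and Euclidean multipliers. Dual averaging is combined with dynamic average consensus \cite{ZM10} in \cite{LSLD20}, and the local norms of a mirror map are used for stationarity bounds in \cite{QZMZ26}. Our underlying centralized scheme is accelerated optimistic dual averaging \cite{Cut19,JRGS20}. Viewing the distributed method as an inexact centralized one follows \cite{CO12}, and absorbing consensus errors into Bregman terms of the $g_i$ follows \cite{LL24}. Bounding a clipping bias by a variance is standard in stochastic optimization \cite{GDG20}, and the half step resembles Lookahead \cite{ZLHB19}. The behavior of expanders in general norms is the subject of nonlinear spectral gaps \cite{MN14}. Our lower bound uses a randomly hidden chain, as in \cite{WS16}. Expanders also produce a logarithmic factor in the Euclidean lower bound of \cite{YK26}, where the cause is a gap between local and global conditioning.

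Section II develops the geometric tools. Section III presents the method, its rate, and the lower bound. Section IV applies the result to logistic regression, and Section V lists open questions. The Appendix contains three deferred proofs.

\medskip\noindent{\bf Notations and Definitions:}
\begin{itemize}
\item We work in a space $\mathbb E$ with an inner product, a norm $\norm\cdot$, and its dual norm $\norm\cdot_*$. A prime denotes transposition, $\norm{Q}_2$ is the spectral norm of a matrix, and $\log$ is the natural logarithm.
\item A bold letter denotes an array $\bs u=(u_1,\dots,u_m)\in\mathbb E^m$, with average $\bar u$. A single point is identified with a constant array. Superscripts in parentheses count iterations.
\item We put $\norm{\bs u}^2=\frac1m\sum_i\norm{u_i}^2$, and likewise for $\norm\cdot_*$. Also $\inn{\bs e}{\bs u}=\frac1m\sum_i\inn{e_i}{u_i}$, and $\phi(\bs u)=\frac1m\sum_i\phi(u_i)$ for a scalar function $\phi$. The array of local gradients is $\nabla\bs g(\bs u)=(\nabla g_i(u_i))_i$.
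\item An $m\times m$ matrix acts by $(Q\bs u)_i=\sum_j[Q]_{ij}u_j$. By the Cauchy--Schwarz inequality, $\norm{Q\bs u}\le\sqrt m\norm Q_2\norm{\bs u}$ in any norm. The matrix $J$ has all entries $1/m$, and $\Pi=I-J$.
\item A doubly stochastic matrix $Q$ has nonnegative entries and unit row and column sums. It preserves averages and satisfies $\Pi Q=Q\Pi=Q-J$. By Jensen's inequality, $\phi(Q\bs u)\le\phi(\bs u)$ for convex $\phi$. In particular $\norm{Q\bs u}\le\norm{\bs u}$ and $\norm{(Q-J)\bs u}\le2\norm{\bs u}$ in any norm.
\item The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants in all numbered statements and their proofs.
\end{itemize}

\section{Preliminaries}

Section II-A describes the two proximal setups. Section II-B gives the estimates that replace Euclidean contraction of consensus.

\subsection{Properties of the Proximal Operator}

Each setup has a feasible set $X$, a center $x^\circ$, a divergence $B$, seminorms $|\cdot|_v$ indexed by $v\in X$, a clipping map, and a flag $\kappa$.

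In the \emph{Euclidean setup}, $X=\mathbb E=\mathbb R^d$ with the Euclidean norm, $x^\circ$ is any point, $B(u,v)=\frac12\norm{u-v}^2$ and $|e|_v=\norm e$. The map $\clip$ is the identity, and $\kappa=0$.

In the \emph{entropic setup}, $\mathbb E$ consists either of all real symmetric $d\times d$ matrices or of the diagonal ones. The inner product is $\tr(eu)$, the norm is the trace norm, and its dual is the spectral norm. We take
\[
X=\{u\in\mathbb E: u\succeq0,\ \tr u=1\},\quad x^\circ=I/d,\quad B(u,v)=\tr u(\log u-\log v),\quad |e|_v^2=\tr(ve^2),
\]
with $B(u,v)=\infty$ unless the range of $u$ lies in that of $v$. The map $\clip$ truncates eigenvalues to $[-1,1]$, and $\kappa=1$. The diagonal case is the simplex with the $\ell_1$ norm and coordinatewise clipping.

In both setups let $\omega(u)=B(u,x^\circ)$. In the entropic setup $\omega\le\log d$ on $X$.

\begin{prop}\label{p_basic} (Basic properties of the divergence) Let $u,v\in X$.
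\begin{enumerate}[(a)]
\item $B(u,v)\ge\frac12\norm{u-v}^2$.
\item If $F-\omega$ is convex, $v$ minimizes $F$ on $X$, and $F(v)$ is finite, then $F(u)\ge F(v)+B(u,v)$.
\item $\inn e{u-v}\le B(u,v)+\frac12\exp(\kappa\norm e_*)\,|e|_v^2$ for all $e\in\mathbb E$.
\item In the entropic setup, $\int_0^\infty\tr(u-\exp(s)v)_+\,ds\le B(u,v)$, where $(\cdot)_+$ is the positive part.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
The Euclidean statements are elementary. In the entropic setup, (a) is Pinsker's inequality. We also use that $B$ is lower semicontinuous and does not increase under measurement in an orthonormal basis \cite{OP93}.

For (b), put $v_s=(1-s)v+su$ with $0<s<1$. Then
\[(1-s)\omega(v)+s\omega(u)-\omega(v_s)=(1-s)B(v,v_s)+sB(u,v_s).\]
Hence $F(v)\le F(v_s)\le(1-s)F(v)+sF(u)-sB(u,v_s)$. Rearrange, divide by $s$, and let $s\to0$.

For (c), measure in an eigenbasis of $e$. The classical Gibbs variational inequality gives $\tr(ue)\le B(u,v)+\log\tr(v\exp e)$. Now use $\log y\le y-1$ and $\exp(s)-1-s\le\frac12s^2\exp|s|$.

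Part (d) follows by dropping the second, nonnegative, term in Frenkel's formula \cite{Fre23}, in the form given in \cite{HT24}:
\[B(u,v)=\int_1^\infty\left(\frac{\tr(u-\gamma v)_+}{\gamma}+\frac{\tr(v-\gamma u)_+}{\gamma^2}\right)d\gamma.\]
\end{IEEEproof}

Let $h:X\to(-\infty,\infty]$ be closed, proper and convex. For $A>0$ and $z\in\mathbb E$, define
\[F_{A,z}(u)=\inn zu+Ah(u)+\omega(u),\qquad \prox_A\{z\}=\argmin_{u\in X}F_{A,z}(u).\]
The minimizer exists and is unique by strong convexity.

\begin{prop}\label{p_prox} (Proximal steps with different inputs)
Let $v_i=\prox_A\{q_i\}$ and $\hat v=\prox_A\{\bar q\}$. Define $b\ge0$ by $\frac12b^2=F_{A,\bar q}(\bs v)-F_{A,\bar q}(\hat v)$. Then
\begin{enumerate}[(a)]
\item $\frac12\norm{\bs v-\hat v}^2\le B(\bs v,\hat v)\le\frac12b^2\le\inn{-\Pi\bs q}{\bs v-\hat v}$;
\item $F_{A,z}(\bs v)-\min F_{A,z}\le\frac12(b+\norm{z-\bar q}_*)^2$ for all $z\in\mathbb E$.
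\end{enumerate}
\end{prop}
\begin{IEEEproof}
The first two inequalities in (a) come from Proposition \ref{p_basic}(a),(b). The third is the average of the inequalities $F_{A,q_i}(v_i)\le F_{A,q_i}(\hat v)$. For (b), let $\mu=\norm{z-\bar q}_*$. Every $u\in X$ satisfies
\[F_{A,z}(\bs v)-F_{A,z}(u)\le\tfrac12b^2-\tfrac12\norm{u-\hat v}^2+\mu b+\mu\norm{u-\hat v}\le\tfrac12(b+\mu)^2.\]
\end{IEEEproof}

\subsection{Consensus and Clipping in the Entropic Setup}

For an array $\bs e$, let
\[V(\bs e)=\sup_{v\in X}\Big(\frac1m\sum_i|e_i|_v^2\Big)^{1/2}.\]
In the entropic setup, $V(\bs e)^2=\norm{\frac1m\sum_ie_i^2}_*$. Each $|\cdot|_v^2$ is a positive semidefinite quadratic form bounded by $\norm\cdot_*^2$. Therefore $V$ satisfies the triangle inequality, and
\begin{equation}\label{V}
V(\bs e)\le\norm{\bs e}_*,\qquad V(Q\bs e)\le\norm Q_2V(\bs e)\quad\text{for every $m\times m$ matrix }Q.
\end{equation}

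The next three propositions are proved in the Appendix. The first bounds the effect of many errors, although their sum may have a large dual norm.

\begin{prop}\label{p_sum} (Sums of bounded errors)
Let $u,v\in X$, and let $e_1,e_2,\dots$ be finitely many elements of $\mathbb E$ with $\kappa\norm{e_l}_*\le4$. Then
\[\Big\langle\sum_le_l,\,u-v\Big\rangle\le\frac12B(u,v)+\sum_l2^{28l}|e_l|_v^2.\]
\end{prop}

\begin{prop}\label{p_mix} (Contraction up to a second-order term)
Let $Q$ be doubly stochastic with $\norm{Q-J}_2\le\theta$, where $0<\theta<1$. Let $v\in X$, $\bs u\in X^m$ and $b\ge0$ satisfy $B(\bs u,v)\le\frac12b^2$. Then
\[\norm{(Q-J)\bs u}\le2\sqrt\theta\,b+\frac{\kappa b^2}{\log(1/\theta)}.\]
\end{prop}

\begin{prop}\label{p_clip} (Variance and bias of clipping)
Suppose $\kappa\norm{\bar r}_*\le\frac12$, and let $\clip\bs r=(\clip r_i)_i$. Then
\[V(\Pi\clip\bs r)\le3V(\Pi\bs r),\qquad\Big\|\frac1m\sum_i\clip r_i-\bar r\Big\|_*\le\kappa V(\Pi\bs r)^2.\]
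\end{prop}

\section{Model and Method}

Fix one of the two setups and a number of agents $m\ge2$.

\begin{assum}\label{a_func} (Objective functions)
\begin{enumerate}[(a)]
\item Each $g_i:\mathbb E\to\mathbb R$ is convex and differentiable, and $\norm{\nabla g_i(x)-\nabla g_i(y)}_*\le L\norm{x-y}$ for all $x,y\in\mathbb E$, where $L>0$.
\item The function $h:X\to(-\infty,\infty]$ is closed, proper and convex.
\item Problem \eqref{problem} has a solution $x^*$.
\end{enumerate}
\end{assum}

We write $G=\norm{\nabla\bs g(x^\circ)}_*$. Part (a) implies, in any norm \cite[Theorem 2.1.5]{Nes18},
\begin{equation}\label{smooth}
\frac1{2L}\norm{\nabla g_i(y)-\nabla g_i(x)}_*^2\le g_i(y)-g_i(x)-\inn{\nabla g_i(x)}{y-x}\le\frac L2\norm{y-x}^2.
\end{equation}

\begin{assum}\label{a_net} (Network)
Communication step $t=1,2,\dots$ has a doubly stochastic weight matrix $W(t)$. Agent $i$ knows its own row, and receives the message of agent $j$ when $[W(t)]_{ij}>0$. There is an integer $\chi\ge1$ such that, for all $t$,
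\[\norm{W(t+\chi-1)\cdots W(t)-J}_2\le\tfrac12.\]
\end{assum}

Under the network conditions of \cite{CO12}, the entries of these products approach $1/m$ at a geometric rate, uniformly in the starting time \cite[Proposition 1]{NO09}. Those conditions therefore imply Assumption \ref{a_net}.

A \emph{stage} is a run of consecutive communication steps. It multiplies an array by the product $Q$ of the corresponding weight matrices. Fix an integer $\tau\ge\max\{3,\log_2m\}$. A \emph{short stage} has $15\chi$ steps, so that $\norm{Q-J}_2\le\sigma:=2^{-15}$. A \emph{long stage} has $15\chi\tau$ steps, so that $\norm{Q-J}_2\le\sigma^\tau$. Hence a long stage satisfies, in any norm,
\begin{equation}\label{long}
\frac1{2m}\le[Q]_{ij}\le\frac3{2m},\qquad\norm{\Pi Q\bs u}\le\epsilon\min\{\norm{\bs u},\norm{\Pi\bs u}\},\qquad\epsilon:=2^{-14\tau}.
\end{equation}

The method has three more parameters: a step size $\eta\in(0,\frac12]$, a warm-up length $\nu$, and a number of windows $N$. Its \emph{state} is $(A,\bs x,\bs z,\bs s)$. The scalar $A$ is common to all agents, $\bs x$ holds their estimates, $\bs z$ accumulates gradients, and $\bs s$ tracks the average gradient. The initial state is
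\begin{equation}\label{init}
A=\eta/L,\qquad\bs z=A\,Q_1\nabla\bs g(x^\circ),\qquad x_i=\prox_A\{z_i\},\qquad\bs s=Q_2\nabla\bs g(\bs x),
\end{equation}
where $Q_1,Q_2$ are long stages, each prolonged by $\nu\chi$ steps. Each of the $N$ \emph{windows} then has three parts.

\emph{1) Trial iterations.} Set $a=\sqrt{\eta A/L}$, $A_k=A+ka$, $\bs x^{(0)}=\bs x$ and $\bs r^{(0)}=\bs w^{(0)}=0$. For $k=1,\dots,\tau$, using two new short stages $U_k$ and $W_k$, compute
\begin{subequations}\label{alg}
\begin{align}
\bs q^{(k)}&=\bs z+ka\bs s+\bs w^{(k-1)}+\clip\bs r^{(k-1)},\qquad v_i^{(k)}=\prox_{A_k}\{q_i^{(k)}\},\label{alg_v}\\
\bs x^{(k)}&=U_k\big(A_{k-1}\bs x^{(k-1)}+a\bs v^{(k)}\big)/A_k,\label{alg_x}\\
\bs\xi^{(k)}&=a\big(\nabla\bs g(\bs x^{(k)})-\nabla\bs g(\bs x^{(k-1)})\big),\\
\bs r^{(k)}&=W_k\big(\bs r^{(k-1)}+\bs\xi^{(k)}\big),\qquad\bs w^{(k)}=W_k\bs w^{(k-1)}+\clip\bs r^{(k)}.\label{alg_r}
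\end{align}
\end{subequations}

\emph{2) Choice of a stopping index.} Define
\[M_k=\norm{\bs\xi^{(k)}}_*,\qquad T_k=\sum_{j=1}^kM_j^2+\Big\|\sum_{j=1}^k\bs\xi^{(j)}\Big\|_*^2.\]
Each $T_k$ is an average of nonnegative numbers known locally. By \eqref{long}, one long stage gives every agent estimates of $T_1,\dots,T_\tau$, the $k$-th of which lies in $[\frac12T_k,\frac32T_k]$. Each agent proposes the first $k$ at which $\kappa$ times its estimate exceeds $\frac18$, or $\tau$ if there is none. For the duration of a second long stage, the agents forward the smallest proposal they have seen. The matrix of that stage has positive entries, so they all learn the smallest proposal $n$. It satisfies
\begin{equation}\label{stop}
\kappa T_k\le\tfrac14\quad\text{for }k<n,\qquad\qquad\kappa T_n>\tfrac1{12}\quad\text{if }n<\tau.
\end{equation}
The iterations after $n$ are discarded. We call the window \emph{interrupted} if $n<\tau$.

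\emph{3) Half step.} Let $\bs z^{(n)}=\bs z+na\bs s+\bs w^{(n-1)}+\bs r^{(n)}$, where the last term is not clipped. Using two long stages $Q_3,Q_4$, compute the next state
\begin{equation}\label{half}
A^+=\frac{A+A_n}2,\quad\bs x^+=Q_3\frac{A\bs x+A_n\bs x^{(n)}}{2A^+},\quad\bs z^+=Q_3\frac{\bs z+\bs z^{(n)}}2,\quad\bs s^+=Q_4\big(\bs s+\nabla\bs g(\bs x^+)-\nabla\bs g(\bs x)\big).
\end{equation}

After the last window, one more long stage applied to $\bs x$ gives the output $\hat{\bs x}$.

A window uses $90\chi\tau$ communication steps, and $\tau+1$ gradients and $\tau$ proximal steps per agent. A message holds at most two elements of $\mathbb E$ or $\tau$ scalars, and an agent stores $O(\tau)$ elements of $\mathbb E$. In every state, the $x_i$ lie in the domain of $h$, the arrays $\bs s$ and $\nabla\bs g(\bs x)$ have the same average, and $A\ge\eta/L$. The last fact gives $a\le A$.

\subsection{Formulation as an Inexact Method}

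We first show that the averages in a window follow accelerated dual averaging with errors. Progress is measured by
\[\Psi(A,\bs x,\bs z)=A\big(g(\bar x)+h(\bs x)-f(x^*)\big)+F_{A,\bar z}(x^*)-\min F_{A,\bar z},\]
which is nonnegative because $h(\bs x)\ge h(\bar x)$. Fix a window and let $S=\sum_{k=1}^nM_k^2$. There are three kinds of error:
\begin{itemize}
\item the proximal error $b_k$, which is the number $b$ of Proposition \ref{p_prox} for step \eqref{alg_v}, with $\hat v^{(k)}=\prox_{A_k}\{\bar q^{(k)}\}$;
\item the scaled disagreement $c_k=A_k\norm{\Pi\bs x^{(k)}}/a$;
\item the clipping bias $\beta^{(k)}=\frac1m\sum_i\clip r_i^{(k)}-\bar r^{(k)}$ for $0\le k<n$, with $\beta^{(n)}=0$.
\end{itemize}

\begin{prop}\label{p_inexact} (A window as an inexact centralized method)
We have
\[\Psi(A_n,\bs x^{(n)},\bs z^{(n)})\le\Psi(A,\bs x,\bs z)-\frac S{2\eta}+c_n^2+\sum_{k=1}^n\Big[M_kc_{k-1}+2\norm{\beta^{(k)}}_*+\tfrac12\big(b_k+M_k+\norm{\beta^{(k)}}_*+\norm{\beta^{(k-1)}}_*\big)^2\Big].\]
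\end{prop}
\begin{IEEEproof}
Write $\bs p^{(k)}=\nabla\bs g(\bs x^{(k)})$, and put $\bs z^{(k)}=\bs z+ka\bs s+\bs w^{(k)}$ for $k<n$. Since $\bar s=\bar p^{(0)}$ and $\bar r^{(k)}=a(\bar p^{(k)}-\bar p^{(0)})$, we have for $1\le k\le n$
\begin{equation}\label{means}
\bar z^{(k)}-\bar z^{(k-1)}=a\bar p^{(k)}+\beta^{(k)},\qquad\bar z^{(k)}-\bar q^{(k)}=\bar\xi^{(k)}+\beta^{(k)}-\beta^{(k-1)}.
\end{equation}
Let $F_k=F_{A_k,\bar z^{(k)}}$, and define an affine minorant of $g$ by
\[\ell_k(u)=\frac1m\sum_i\big[g_i(x_i^{(k)})+\inn{p_i^{(k)}}{u-x_i^{(k)}}\big].\]
Let $\Psi_k$ be $\Psi(A_k,\bs x^{(k)},\bs z^{(k)})$ with $g(\bar x^{(k)})$ replaced by $\ell_k(\bar x^{(k)})$. By \eqref{smooth} and $La^2=\eta A\le A_n$,
\begin{equation}\label{ends}
\Psi_0\le\Psi(A,\bs x,\bs z),\qquad\Psi(A_n,\bs x^{(n)},\bs z^{(n)})\le\Psi_n+\tfrac L2A_n\norm{\Pi\bs x^{(n)}}^2\le\Psi_n+c_n^2.
\end{equation}

Apply the left side of \eqref{smooth} with $x=x_i^{(k)}$ and $y=x_i^{(k-1)}$, and average over $i$. This gives
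\[\ell_{k-1}(\bar x^{(k-1)})\ge\ell_k(\bar x^{(k-1)})+\frac1a\inn{\bs\xi^{(k)}}{\Pi\bs x^{(k-1)}}+\frac{M_k^2}{2La^2}.\]
We have $A_k\bar x^{(k)}=A_{k-1}\bar x^{(k-1)}+a\bar v^{(k)}$, $\ell_k(x^*)\le g(x^*)$ and $A_{k-1}/(La^2)\ge1/\eta$. Therefore
\[A_k\ell_k(\bar x^{(k)})-A_{k-1}\ell_{k-1}(\bar x^{(k-1)})\le ag(x^*)+a\inn{\bar p^{(k)}}{\bar v^{(k)}-x^*}+M_kc_{k-1}-\frac{M_k^2}{2\eta}.\]
Convexity gives $A_kh(\bs x^{(k)})-A_{k-1}h(\bs x^{(k-1)})\le ah(\bs v^{(k)})$. On the domain of $h$, \eqref{means} gives $F_k-F_{k-1}=\inn{a\bar p^{(k)}+\beta^{(k)}}{\cdot}+ah$. Combining these three relations,
\[\Psi_k-\Psi_{k-1}\le\big[F_k(\bs v^{(k)})-\min F_k\big]-\big[F_{k-1}(\bs v^{(k)})-\min F_{k-1}\big]+\inn{\beta^{(k)}}{x^*-\bar v^{(k)}}+M_kc_{k-1}-\frac{M_k^2}{2\eta}.\]
Bound the first bracket by Proposition \ref{p_prox}(b) and \eqref{means}. The second bracket is nonnegative. The inner product is at most $2\norm{\beta^{(k)}}_*$, since either $\beta^{(k)}=0$ or $X$ has diameter at most $2$. Summing over $k$ and using \eqref{ends} completes the proof.
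\end{IEEEproof}

\subsection{Convergence Rate Analysis}

We next bound the errors by $S$ and by the disagreement of the state,
\[\delta=\norm{\Pi\bs z}_*+a\norm{\Pi\bs s}_*+\frac Aa\norm{\Pi\bs x}.\]
It is essential that no power of $\tau$ multiplies $S$. Powers of $\tau$ in front of $\delta$ are harmless, because a long stage reduces $\delta$ by a factor exponential in $\tau$.

\begin{lemma}\label{l_err} (Bounds on the error sequences) In every window,
\begin{enumerate}[(a)]
\item $\sum_{k=0}^n\norm{\beta^{(k)}}_*\le\min\{S,\frac14\}$;
\item $\sum_{k=1}^nb_k^2\lesssim S+\tau^3\delta^2$;
\item $\sum_{k=0}^nc_k^2\lesssim S+\tau^5\delta^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $S_-=\sum_{k<n}M_k^2$. Then $S_-\le S$, and $\kappa S_-\le\frac14$ by \eqref{stop}.

(a) Put $V_k=V(\Pi\bs r^{(k)})$. From \eqref{alg_r}, $\Pi\bs r^{(k)}=\sum_{j=1}^k(W_k\cdots W_j-J)\bs\xi^{(j)}$. Thus \eqref{V} gives $V_k\le\sum_{j=1}^k\sigma^{k-j+1}M_j$, and Young's convolution inequality gives
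\begin{equation}\label{Vsum}
\sum_{k<n}V_k^2\le S_-.
\end{equation}
For $k<n$ we have $\kappa\norm{\bar r^{(k)}}_*\le\kappa\sqrt{T_k}\le\frac12$. Proposition \ref{p_clip} then yields
\begin{equation}\label{clipk}
V(\Pi\clip\bs r^{(k)})\le3V_k,\qquad\norm{\beta^{(k)}}_*\le\kappa V_k^2\qquad(k<n).
\end{equation}
Hence the sum in (a) is at most $\kappa S_-$.

(b) Fix $1\le k\le n$. Unrolling the recursion for $\bs w$ gives $\Pi\bs q^{(k)}=\Pi(\bs z+ka\bs s)+\sum_{l=1}^{k-1}\bs e^{(l)}$, where
\[\bs e^{(1)}=2\Pi\clip\bs r^{(k-1)},\qquad\bs e^{(l)}=(W_{k-1}\cdots W_{k-l+1}-J)\clip\bs r^{(k-l)}\quad(l\ge2).\]
Clipping ensures $\kappa\norm{e_i^{(l)}}_*\le4$ for every agent $i$. By \eqref{V} and \eqref{clipk}, $V(\bs e^{(l)})\le6\sigma^{l-1}V_{k-l}$. Apply Proposition \ref{p_sum} to the errors $-e_i^{(l)}$, with $u=v_i^{(k)}$ and $v=\hat v^{(k)}$, and average over $i$. Together with Proposition \ref{p_prox}(a), this gives
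\[\tfrac12b_k^2\le\tau\delta\,b_k+\tfrac14b_k^2+36\sum_{l=1}^{k-1}2^{28l}\sigma^{2(l-1)}V_{k-l}^2.\]
Since $2^{28}\sigma^2=\frac14$ and $\tau\delta b_k\le\frac18b_k^2+2\tau^2\delta^2$, we get $b_k^2\lesssim\tau^2\delta^2+\sum_{l=1}^{k-1}4^{-l}V_{k-l}^2$. By \eqref{Vsum},
\begin{equation}\label{Y}
Y:=\sum_{k=1}^nb_k^2\lesssim S_-+\tau^3\delta^2.
\end{equation}

(c) Unrolling \eqref{alg_x} gives $c_k\le\delta+\sum_{j=1}^k\norm{(U_k\cdots U_j-J)\bs v^{(j)}}$. The $j$-th summand is at most $2\norm{\bs v^{(j)}-\hat v^{(j)}}\le2b_j$. With $l=k-j+1$, Proposition \ref{p_mix} also bounds it by $2\sigma^{l/2}b_j+\kappa b_j^2/l$. By Young's inequality, the convolution of $(b_j^2)$ with $(1/l)$ has $\ell_2$ norm at most $Y(\sum_ll^{-2})^{1/2}$. The two bounds therefore give
\[\sum_{k=0}^nc_k^2\lesssim\tau\delta^2+\min\{\tau^2Y,\ Y+\kappa Y^2\}.\]
If $\tau^3\delta^2\le S_-$, then \eqref{Y} gives $Y\lesssim S_-$ and $\kappa Y\lesssim1$, so the minimum is $O(S)$. Otherwise $Y\lesssim\tau^3\delta^2$, and the minimum is $O(\tau^5\delta^2)$.
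\end{IEEEproof}

The potential of a state is
\[\mathcal L=\Psi(A,\bs x,\bs z)+\frac{\tau^5\delta^2}{4\eta}\ge0.\]

\begin{lemma}\label{l_pot} (Decrease of the potential)
There are absolute constants $\eta_0\in(0,\frac12]$, $c>0$ and an integer $\tau_0\ge3$ such that the following hold whenever $\eta\le\eta_0$ and $\tau\ge\tau_0$.
\begin{enumerate}[(a)]
\item Every window satisfies $\mathcal L^+\le\mathcal L-c\,T_n/\eta$.
\item The initial state satisfies $\mathcal L\le\omega(x^*)+4^{-\nu}G^2/L^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The implied constants below do not depend on $\eta_0$ or $\tau_0$.

(a) Write $\Psi$ and $\Psi^+$ for the values at the old and new states. Proposition \ref{p_inexact} and Lemma \ref{l_err} give
\begin{equation}\label{end}
\Psi(A_n,\bs x^{(n)},\bs z^{(n)})\le\Psi-\frac S{2\eta}+O(S+\tau^5\delta^2).
\end{equation}
Define
\[H=a^2\norm{\nabla\bs g(\bar x)-\nabla\bs g(\bar x^+)}_*^2+a^2\norm{\nabla\bs g(\bar x^{(n)})-\nabla\bs g(\bar x^+)}_*^2,\qquad Z=S+H+\tau^5\delta^2.\]
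Apply the left side of \eqref{smooth} at $x=\bar x^+$, once with $y=\bar x$ and weight $A/2$, and once with $y=\bar x^{(n)}$ and weight $A_n/2\ge A/2$. The linear terms cancel by \eqref{half}, so
\[A^+g(\bar x^+)\le\tfrac12Ag(\bar x)+\tfrac12A_ng(\bar x^{(n)})-\frac H{4\eta}.\]
Also $A^+h(\bs x^+)\le\frac12Ah(\bs x)+\frac12A_nh(\bs x^{(n)})$. Finally, $F_{A,z}(x^*)-\min F_{A,z}$ is convex in $(A,z)$, being a supremum of affine functions. With \eqref{end}, these facts give
\begin{equation}\label{Psiplus}
\Psi^+\le\Psi-\frac{S+H}{4\eta}+O(Z).
\end{equation}

Next, $aL\norm{\Pi\bs x^{(k)}}\le c_k$ and $aL\norm{\Pi\bs x^+}\le A^+\norm{\Pi\bs x^+}/a\le c_0+c_n$. Passing from the averages to the local points by Assumption \ref{a_func}(a), and using Lemma \ref{l_err}(c), we obtain
\begin{equation}\label{change}
a^2\norm{\nabla\bs g(\bs x^{(n)})-\nabla\bs g(\bs x)}_*^2+a^2\norm{\nabla\bs g(\bs x^+)-\nabla\bs g(\bs x)}_*^2\lesssim H+c_0^2+c_n^2\lesssim Z.
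\end{equation}
In particular $T_n\lesssim Z$.

It remains to bound $\delta^+$. For $k\le n$ we have $\norm{\clip\bs r^{(k)}}_*\le\norm{\bs r^{(k)}}_*\le\sqrt{\tau S}$. Hence $\norm{\Pi\bs z^{(n)}}_*\le\tau\delta+2\tau^{3/2}\sqrt S$. Since $a\le A$, the next weight $a^+=\sqrt{\eta A^+/L}$ lies in $[a,\tau a]$. Now \eqref{long}, \eqref{half} and \eqref{change} give
\[\norm{\Pi\bs z^+}_*\lesssim\epsilon\tau^{3/2}\sqrt Z,\qquad a^+\norm{\Pi\bs s^+}_*\lesssim\epsilon\tau\sqrt Z,\qquad\frac{A^+}{a^+}\norm{\Pi\bs x^+}\le\epsilon(c_0+c_n)\lesssim\epsilon\sqrt Z.\]
Thus $\tau^5(\delta^+)^2\lesssim\tau^82^{-28\tau}Z$, and so $\tau^5(\delta^+)^2\le Z/2$ if $\tau_0$ is large enough. By \eqref{Psiplus},
\[\mathcal L^+\le\mathcal L-\frac Z{4\eta}+\frac Z{8\eta}+O(Z)\le\mathcal L-\frac Z{16\eta}\]
if $\eta_0$ is small enough. Since $T_n\lesssim Z$, this proves (a).

(b) In \eqref{init} we have $a=A=\eta/L$ and $\bar z=A\nabla g(x^\circ)$. Let $R_0=\norm{\bs x-x^\circ}$, and let $b$ be the number of Proposition \ref{p_prox} for the initial proximal step. Smoothness and convexity at $x^\circ$ give $A(g(\bar x)-g(x^*))\le\inn{\bar z}{\bar x-x^*}+\frac\eta2R_0^2$. Since $\omega(\bs x)\ge\frac12R_0^2$ and $\eta\le\frac12$,
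\[\Psi\le\omega(x^*)+\tfrac12b^2-\omega(\bs x)+\tfrac\eta2R_0^2\le\omega(x^*)+\tfrac12b^2-\tfrac14R_0^2.\]
The prolonged stages contract by $2^{-\nu}\epsilon$ in any norm. Hence $\norm{\Pi\bs z}_*\le2^{-\nu}\epsilon AG$ and $\norm{\Pi\bs s}_*\le2^{-\nu}\epsilon(G+LR_0)$. Proposition \ref{p_prox}(a) gives $b\le2\norm{\Pi\bs z}_*$ and $\norm{\Pi\bs x}\le2b$. Therefore $b+\delta\lesssim\eta2^{-\nu}\epsilon(G/L+R_0)$, and
\[\mathcal L\le\omega(x^*)-\tfrac14R_0^2+O(\tau^5\epsilon^2)\,4^{-\nu}(G^2/L^2+R_0^2).\]
For $\tau_0$ large enough, the factor $O(\tau^5\epsilon^2)$ is at most $\frac14$. This proves (b).
\end{IEEEproof}

The convergence rate now follows by counting interrupted windows.

\begin{theorem}\label{t_upper} (Convergence rate)
There is an absolute constant $C$ with the following property. Let Assumptions \ref{a_func} and \ref{a_net} hold, let $D>0$ satisfy $D\ge\omega(x^*)$, and put $\tau=\max\{\tau_0,\lceil\log_2m\rceil\}$. Suppose that
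\begin{equation}\label{startup}
t\ge C\chi\Big(\tau\log\tau+\log\Big(1+\frac G{L\sqrt D}\Big)\Big).
\end{equation}
Then the method, with the parameters \eqref{params} below, uses at most $t$ communication steps and $O(t/\chi)$ gradients and proximal steps per agent. For every agent $i$, its output satisfies
\[f(\hat x_i)-f(x^*)\le C\left(\frac{\chi^2LD}{t^2}+\kappa\,\frac{\chi^3LD^2\log m}{t^3}\right).\]
\end{theorem}
\begin{IEEEproof}
With $c$ from Lemma \ref{l_pot}, take
\begin{equation}\label{params}
\nu=\Big\lfloor\frac t{8\chi}\Big\rfloor,\qquad N=\Big\lfloor\frac t{180\chi\tau}\Big\rfloor,\qquad\eta=\min\Big\{\eta_0,\frac{cN}{96\kappa D}\Big\},
\end{equation}
where $\eta=\eta_0$ if $\kappa=0$. For $C$ large, \eqref{startup} gives $N\ge24\log\tau$ and $4^{-\nu}G^2/L^2\le D$. The number of communication steps is $90\chi\tau N+2\nu\chi+45\chi\tau\le t$, and each agent makes $O(N\tau)=O(t/\chi)$ evaluations.

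By Lemma \ref{l_pot}, the potential never increases and stays in $[0,2D]$. An interruption requires $\kappa=1$, and by \eqref{stop} it lowers the potential by at least $c/(12\eta)$. So at most $24\kappa\eta D/c\le N/4$ windows are interrupted.

Let $\rho=\sqrt{LA/\eta}$, which starts at $1$ and obeys $(\rho^+)^2=\rho^2+n\rho/2$. An uninterrupted window with $\rho\le\tau$ multiplies $\rho^2$ by at least $\frac32$, so there are at most $6\log\tau\le N/4$ such windows. An uninterrupted window with $\rho>\tau$ adds at least $\tau/5$ to $\rho$, and there are at least $N/2$ of these. The final state therefore has $\rho\ge N\tau/10$, that is, $A\ge\eta N^2\tau^2/(100L)$.

In this state, \eqref{smooth} gives $g(\bs x)\le g(\bar x)+\frac L2\norm{\Pi\bs x}^2$. Hence
\[A\big(f(\bs x)-f(x^*)\big)\le\Psi+\tfrac\eta2\delta^2\le\mathcal L\le2D.\]
The matrix of the last long stage has entries at most $2/m$, and $f(x_j)\ge f(x^*)$ for all $j$. By convexity,
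\[f(\hat x_i)-f(x^*)\le\frac{4D}A\le\frac{400LD}{\eta N^2\tau^2}\lesssim\frac{LD}{N^2\tau^2}\Big(1+\frac{\kappa D}N\Big).\]
The claim follows from $N\tau\ge t/(360\chi)$ and $\tau\lesssim\log m$.
\end{IEEEproof}

The method does not need to know $G$, and in the entropic setup it can always use $D=\log d$. Upper bounds on $\chi$ and $m$ may replace their true values. The $O(1/t)$ method of \cite{CO12} needs no such bounds, and they can be avoided here at an arbitrarily small asymptotic cost. Restart the method with budgets $2,4,8,\dots$, and let the guesses for $\chi$ and $m$ increase slowly to infinity. The guesses are eventually valid. For a fixed problem and network, the error of the last completed run is then $O(\varphi(t)/t^2)$ for any prescribed nondecreasing $\varphi\to\infty$.

\subsection{Optimality of the Transient}

The second term in Theorem \ref{t_upper} has no Euclidean counterpart, and one may suspect that it is an artifact of the method. We show that it is not.

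A \emph{distributed first-order method} on the simplex may use shared randomness, arbitrary local computation, and messages of any size along the available links. It knows the network and all parameters. Its only access to the objective is that agent $i$ may query the value and gradient of $g_i$ at points of the simplex. We allow $m$ adaptive queries per agent, made at any times. For large $m$, this includes our method in the range of $t$ below.

\begin{theorem}\label{t_lower} (Lower bound)
There are absolute constants $m_0$ and $c_*>0$ with the following property. Let $m\ge m_0$, $\chi\ge1$ and $t$ be integers with $\chi\log m\le t\le\chi m^{1/4}$, and let $1\le D\le6\log m$ and $L>0$. Then there are a network satisfying Assumption \ref{a_net} and a dimension $d\le m^6$ such that the following holds. For every distributed first-order method, there is an instance on the simplex satisfying Assumption \ref{a_func}, with $h=0$, $G\le L$ and $\omega(x^*)\le D$, on which the outputs after $t$ communication steps satisfy
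\[\min_if(\hat x_i)-f(x^*)\ge c_*\frac{\chi^3LD^2\log m}{t^3}\]
with probability at least $\frac12$.
\end{theorem}
\begin{IEEEproof}
We build a chain of hidden coordinates that must be found in order. Each is surrounded by decoys that an agent can rule out only by hearing from distant agents.

\emph{The network.} For all large $m$ there is a $32$-regular graph on $m$ vertices whose nontrivial adjacency eigenvalues have modulus at most $12$ \cite{Fri08}. Let $W$ be the sum of its adjacency matrix and $I$, divided by $33$. Then $\norm{W-J}_2\le\frac{13}{33}$. Set $W(s)=W$ when $\chi$ divides $s$, and call such steps \emph{active}. Set $W(s)=I$ otherwise. Assumption \ref{a_net} holds. Define
\[r=\Big\lfloor\frac{\log m}{2\log33}\Big\rfloor,\qquad K=\Big\lfloor\frac t{\chi r}\Big\rfloor+1,\qquad\theta=\frac D{6K\log m},\qquad\mu=\frac\theta{4K}.\]
A ball of radius $r$ in the graph has at most $33^r\le\sqrt m$ vertices. Fewer than $Kr$ of the first $t$ steps are active. For large $m$,
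\[K\le\frac{2t}{\chi r}\le m^{1/4},\qquad K\theta\le1,\qquad\theta\ge4m^{-1/2},\qquad\mu\ge m^{-3/4}.\]

\emph{The functions.} Take $K$ blocks of $m^5+1$ coordinates each, so that $d\le m^6$. Label each block independently and uniformly at random, so that one coordinate has the label $\star$ and $m^4$ coordinates have the label $j$, for each agent $j$. Let $\pi_k(x)$ be the entry of $x$ at the starred coordinate of block $k$, and put $\pi_0(x)=\theta$. Let $I_{ik}$ consist of the coordinates of block $k$ whose label is $\star$ or an agent within distance $r$ of $i$. Define
\begin{equation}\label{hard}
g_i(x)=\frac L8\sum_{k=1}^K\Big(\pi_{k-1}(x)-\sum_{l\in I_{ik}}x(l)-\mu\Big)_+^2.
\end{equation}
This function is convex. The linear part of the map from $x$ to the $K$ bracketed expressions has norm at most $2$ from $\ell_1$ to $\ell_2$, so Assumption \ref{a_func}(a) holds. On the simplex each bracket is at most $1$, and each coordinate occurs in at most two brackets, so $G\le L$.

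Let $u$ be the uniform distribution on the $K$ starred coordinates, and put $x^*=(1-K\theta)x^\circ+K\theta u$. Every bracket is negative at $x^*$, so $f(x^*)=0$ is the optimal value. By convexity, $\omega(x^*)\le K\theta\log(m^5+1)\le D$.

Now let $x$ be a point of the simplex with $\pi_K(x)\le\mu$. An unstarred coordinate of block $k$ lies in $I_{ik}$ for at most $\sqrt m$ agents $i$. The brackets in \eqref{hard}, summed over $k$ and averaged over $i$, therefore total at least $\theta-\mu-m^{-1/2}-K\mu\ge\theta/4$. Jensen's inequality gives
\begin{equation}\label{gap}
f(x)\ge\frac{LK}8\Big(\frac\theta{4K}\Big)^2=\frac{LD^2}{128\cdot36\,K^3\log^2m}\ge c_*\frac{\chi^3LD^2\log m}{t^3}.
\end{equation}

\emph{The starred coordinates stay hidden.} Say that a run is in \emph{phase} $k$ while the number of completed active steps lies in $[(k-1)r,kr)$. Consider the modified run in which queries of phase $k$ are answered using only the first $k$ terms of \eqref{hard}. In this run, answers before phase $k$ depend only on the labels of blocks $1,\dots,k-1$. An answer to agent $j$ in phase $k$ depends in addition only on $I_{jk}$. Information travels a distance less than $r$ within a phase. Thus everything agent $i$ does through phase $k$ is determined by the random seed, the labels of the earlier blocks, and the sets $I_{jk}$ for agents $j$ within distance $r$ of $i$.

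Each of these sets contains all $m^4+1$ coordinates of block $k$ labelled $i$ or $\star$. Condition on the seed, on the earlier blocks, and on the labelling of block $k$ with these two labels merged. The actions of agent $i$ through phase $k$ are then fixed, while the star is uniform on those $m^4+1$ coordinates. A point of the simplex has at most $1/\mu$ entries larger than $\mu$. So, for each of the at most $m+1$ points $x$ that agent $i$ queries or outputs, the probability that it is produced by the end of phase $k$ and has $\pi_k(x)>\mu$ is at most $1/(\mu m^4)$. A union bound over agents, points and $k$ shows that the probability of any such event is at most
\[\frac{Km(m+1)}{\mu m^4}\le\frac2m\le\frac12.\]

Suppose that none occurs. Then a query $x$ of phase $k$ has $\pi_j(x)\le\mu$ for all $j\ge k$. The terms of \eqref{hard} with index greater than $k$ thus have zero value and zero gradient at $x$. By induction on the queries, the modified run coincides with the true run. All outputs have $\pi_K\le\mu$, so they satisfy \eqref{gap}. Averaging over the labels shows that some fixed labelling gives this conclusion with probability at least $\frac12$ over the seed.
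\end{IEEEproof}

The same bound holds on the spectrahedron, by applying \eqref{hard} to the diagonal of a matrix.

Consider the class of instances with $G\le L$ and $\omega(x^*)\le D$, where $m$ is large and $1\le D\le6\log m$. The two theorems show that its minimax error is
\[\Theta\Big(\frac{\chi^3LD^2\log m}{t^3}\Big)\qquad\text{for}\qquad C\chi\log m\log\log m\le t\le\chi D\log m,\]
with $C$ a large absolute constant. For example, take $D=6\log m$, which places no restriction on $x^*$ when $d\le m^6$. The centralized guarantee $O(\chi^2LD/t^2)$ is then attainable from $t=\Theta(\chi\log^2m)$ onward, and this threshold cannot be lowered in order.

\section{Application to Logistic Regression}

Let each $g_i$ be an average of logistic losses with labels $\pm1$ and feature vectors in $[-1,1]^d$, and let $h(x)=\lambda\norm x_1$ with $\lambda>0$. Suppose a bound $R\ge\norm{x^*}_1$ is known. The choice $R=(\log2)/\lambda$ is always valid, since $f(0)=\log2$.

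Write $x=R(u^+-u^-)$, where $(u^+,u^-,u^0)$ lies in the simplex of $\mathbb R^{2d+1}$. Replace $h$ by the affine function $\lambda R(1-u^0)$. This function is at least $\lambda\norm x_1$, with equality when $u^\pm$ are the positive and negative parts of $x/R$. The optimal value is therefore unchanged, and an error bound for the new problem holds for the original one. The proximal step becomes a normalized exponential.

The new problem has $L=R^2/4$, $G\le R$ and $D=\log(2d+1)$. Once \eqref{startup} holds and $t\ge\chi D\log m$, Theorem \ref{t_upper} gives
\[f(\hat x_i)-f(x^*)\lesssim\frac{\chi^2R^2\log(2d+1)}{t^2}.\]
The optimal Euclidean guarantee has order $\chi^2L_2\norm{x^*}_2^2/t^2$, where the Euclidean smoothness constant $L_2$ can be as large as $d/4$. Suppose $L_2$ has order $d$, the solution has $k\ge1$ nonzero entries, and $R\lesssim\norm{x^*}_1$. Then the Euclidean guarantee is larger than ours by a factor of order at least $d/(k\log d)$. This compares guarantees only. We have run no experiments and have not optimized the constants.

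\section{Conclusion and Future Work}

Consensus can be slower by a factor $\log m$ in the $\ell_1$ and trace norms than in the Euclidean norm. We showed that accelerated composite optimization pays for this only through a term of order $\chi^3LD^2\log m/t^3$, and that this term is necessary.

Some points are not settled here. In the entropic setup, our leading term equals the standard centralized guarantee, but we have not proved a matching lower bound for it. Theorem \ref{t_lower} covers $1\le D\le6\log m$ and queries inside the feasible set. We do not know whether the factor $\log\tau$ in the start-up time \eqref{startup} is needed. Finally, Proposition \ref{p_mix} uses nonnegative weights, so it is open whether the result can be combined with Chebyshev acceleration on a fixed network.

\begin{thebibliography}{99}
\bibitem{CO12} A.~I. Chen and A.~Ozdaglar, ``A fast distributed proximal-gradient method,'' arXiv:1210.2289, 2012.
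\bibitem{JXM14} D.~Jakoveti\'c, J.~Xavier, and J.~M.~F. Moura, ``Fast distributed gradient methods,'' \emph{IEEE Trans. Automatic Control}, vol.~59, no.~5, 2014.
\bibitem{LL24} H.~Li and Z.~Lin, ``Accelerated gradient tracking over time-varying graphs for decentralized optimization,'' \emph{J. Machine Learning Research}, vol.~25, no.~274, 2024.
\bibitem{AS15} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{KGGR21} D.~Kovalev, E.~Gasanov, A.~Gasnikov, and P.~Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' in \emph{NeurIPS}, 2021.
\bibitem{RNG23} A.~Rogozin, A.~Novitskii, and A.~Gasnikov, ``Decentralized proximal optimization method with consensus procedure,'' arXiv:2304.03557, 2023.
\bibitem{YC25} H.~Ye and X.~Chang, ``Optimal decentralized composite optimization for strongly convex functions,'' \emph{J. Machine Learning Research}, vol.~26, 2025.
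\bibitem{Nes05} Y.~Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Mathematical Programming}, vol.~103, 2005.
\bibitem{DAW12} J.~Duchi, A.~Agarwal, and M.~Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Automatic Control}, vol.~57, no.~3, 2012.
\bibitem{RBD21} A.~Rogozin, A.~Beznosikov, D.~Dvinskikh, D.~Kovalev, P.~Dvurechensky, and A.~Gasnikov, ``Decentralized distributed optimization for saddle point problems,'' arXiv:2102.07758, 2021.
\bibitem{ZM10} M.~Zhu and S.~Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol.~46, 2010.
\bibitem{LSLD20} C.~Liu, Y.~Shi, H.~Li, and W.~Du, ``Accelerated dual averaging methods for decentralized constrained optimization,'' arXiv:2007.05141, 2020.
\bibitem{QZMZ26} J.~Qiu, Z.~Zeng, L.~Mei, and J.~Zhang, ``A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis,'' arXiv:2603.12838, 2026.
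\bibitem{Cut19} A.~Cutkosky, ``Anytime online-to-batch, optimism and acceleration,'' in \emph{ICML}, 2019.
\bibitem{JRGS20} P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari, ``A simpler approach to accelerated optimization: Iterative averaging meets optimism,'' in \emph{ICML}, 2020.
\bibitem{GDG20} E.~Gorbunov, M.~Danilova, and A.~Gasnikov, ``Stochastic optimization with heavy-tailed noise via accelerated gradient clipping,'' in \emph{NeurIPS}, 2020.
\bibitem{ZLHB19} M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba, ``Lookahead optimizer: $k$ steps forward, 1 step back,'' in \emph{NeurIPS}, 2019.
\bibitem{MN14} M.~Mendel and A.~Naor, ``Nonlinear spectral calculus and super-expanders,'' \emph{Publ. Math. IH\'ES}, vol.~119, 2014.
\bibitem{WS16} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{YK26} D.~Yarmoshik and M.~Klimenko, ``A communication complexity lower bound for nonuniformly convex consensus optimization,'' arXiv:2606.12675, 2026.
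\bibitem{OP93} M.~Ohya and D.~Petz, \emph{Quantum Entropy and Its Use}. Springer, 1993.
\bibitem{Fre23} P.~E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol.~7, 1102, 2023.
\bibitem{HT24} C.~Hirche and M.~Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations,'' \emph{Comm. Math. Physics}, vol.~405, 2024.
\bibitem{Nes18} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.
\bibitem{NO09} A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Automatic Control}, vol.~54, no.~1, 2009.
\bibitem{Fri08} J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Memoirs of the AMS}, vol.~195, no.~910, 2008.
\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Proposition \ref{p_sum}}

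Let $\lambda_l=2^{l+2}$, so that $\sum_l1/\lambda_l\le\frac14$. In the Euclidean setup, apply Proposition \ref{p_basic}(c) to $\lambda_le_l$, divide by $\lambda_l$, and sum over $l$.

In the entropic setup, write $e_l=\check e_l+\tilde e_l$, where $\check e_l$ keeps the eigenvalues of $e_l$ of modulus at most $1/\lambda_l$ and $\tilde e_l$ keeps the others. Proposition \ref{p_basic}(c), applied to $\lambda_l\check e_l$, gives
\[\inn{\check e_l}{u-v}\le B(u,v)/\lambda_l+2\lambda_l|e_l|_v^2.\]
Let $y_l=(\tilde e_l^{\,2})^{1/2}$. Then $\pm\tilde e_l\preceq y_l$, $0\preceq y_l\preceq4I$, and $y_l\preceq\lambda_le_l^2$. With $\gamma_l=\exp(16l)$, it follows that
\begin{align*}
\inn{\tilde e_l}{u-v}&\le\tr y_l(u+v)=\tr y_l(u-\gamma_lv)+(1+\gamma_l)\tr y_lv\\
&\le4\tr(u-\gamma_lv)_++(1+\gamma_l)\lambda_l|e_l|_v^2.
\end{align*}
The integrand in Proposition \ref{p_basic}(d) is nonincreasing in $s$, so $\sum_l\tr(u-\gamma_lv)_+\le B(u,v)/16$. Summing both estimates over $l$ gives the bound $\frac12B(u,v)+\sum_l\lambda_l(3+\gamma_l)|e_l|_v^2$. Finally, $\exp(16)<2^{24}$ implies $\lambda_l(3+\gamma_l)\le2^{28l}$.

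\subsection*{Proof of Proposition \ref{p_mix}}

We have $(Q-J)\bs u=(Q-J)(\bs u-v)$ and $\norm{\bs u-v}\le b$. This settles the Euclidean setup and the case $b=0$.

Otherwise, take any array $\bs\xi$ with $\norm{\bs\xi}_*\le1$, and put $\bs e=(Q'-J)\bs\xi$. By duality, it suffices to bound $\inn{\bs e}{\bs u-v}$. Let $y\in\mathbb R^m$ have entries $y_i=\norm{\xi_i}_*$, so that $\bar y\le1$. Since $Q$ has nonnegative entries,
\[\norm{e_i}_*\le(Q'y)_i+\bar y\le2+|((Q'-J)y)_i|.\]
Set $\check e_i=e_i/\max\{1,\norm{e_i}_*/2\}$. Then $\norm{\check e_i}_*\le2$, and the last display gives $\norm{\bs e-\check{\bs e}}_*\le\theta$. By \eqref{V}, $V(\check{\bs e})\le V(\bs e)\le\theta$. For $\lambda>0$, apply Proposition \ref{p_basic}(c) to each $\lambda\check e_i$ and average. This yields
\[\inn{\bs e}{\bs u-v}\le\theta b+\frac{b^2}{2\lambda}+\frac\lambda2\exp(2\lambda)\theta^2.\]
Choose $\lambda=\min\{\frac12\log(1/\theta),\,b/\sqrt\theta\}$. The last term is at most $\lambda\theta/2\le\frac12\sqrt\theta\,b$. The middle term is at most $\frac12\sqrt\theta\,b+b^2/\log(1/\theta)$. Since $\theta\le\sqrt\theta$, the claim follows.

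\subsection*{Proof of Proposition \ref{p_clip}}

Only the entropic setup needs proof. Extend $V$ to arrays of arbitrary square matrices by $V(\bs y)^2=\norm{\frac1m\sum_iy_iy_i'}_2$. Then $V(\bs y)$ is the spectral norm of the block row $m^{-1/2}[y_1\ \cdots\ y_m]$, so the triangle inequality still holds.

Let $P_i$ be the spectral projection of $r_i$ onto its eigenvalues of modulus greater than $1$, and put
\[y_i=r_iP_i=\bar rP_i+(r_i-\bar r)P_i.\]
The matrix $y_i$ is symmetric, and $P_i\preceq y_i^2$. As $\norm{\bar r}_*\le\frac12$, the array $(\bar rP_i)_i$ has $V$-norm at most $\frac12V(\bs y)$. As $P_i\preceq I$, the array $((r_i-\bar r)P_i)_i$ has $V$-norm at most $V(\Pi\bs r)$. Hence $V(\bs y)\le2V(\Pi\bs r)$.

Now let $e_i=r_i-\clip r_i$. Comparing eigenvalues, and using $|s|-1\le s^2/4$, we get $e_i^2\preceq y_i^2$ and $\pm e_i\preceq y_i^2/4$. The first relation gives
\[V(\Pi\clip\bs r)\le V(\Pi\bs r)+V(\bs e)\le3V(\Pi\bs r).\]
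The second gives $\norm{\bar e}_*\le V(\bs y)^2/4\le V(\Pi\bs r)^2$.

\end{document}
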